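\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{On Continuous State Spaces, Temporal Difference Learning is Stable under Arbitrary Controlled Markov Noise Only When It is a Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find a necessary and sufficient condition for linear temporal difference learning (TD) on a continuous state space to be stable however its states are sampled. The result covers stochastic approximation algorithms that move in a direction $\phi(s)$ by the amount of an error $r(s)-\psi(s)^Tx$. We assume that $\phi$ and $\psi$ are continuous, that each spans at least four dimensions on every open set, and that the updates have no common invariant subspace. Such an algorithm is stable under every exploring sampling process if and only if it is a stochastic gradient descent for some inner product. Otherwise a sampling schedule fixed in advance makes it diverge with positive probability, exponentially in the sum of the step-sizes. The condition is tested by linear algebra, and its failure can often be seen from three states. The theorem is false for finite state spaces, and it is false with three dimensions in place of four. As an application, TD with Bellman complete orthonormal features is stable under every fixed exploring distribution, but it is stable under all time-varying ones only if the transition operator is self-adjoint on the span of the features. This is so for every positive discount factor. We also prove an instability result for forecasting with non-linear predictors.
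\end{abstract}

\section{Introduction}\label{sec:intro}
A reinforcement learning (RL) algorithm seldom draws its states from one stationary distribution. They may come from a replay memory, from a planner, or from a behavior policy that keeps changing. Borkar \cite{BorkarM} models this by stochastic approximation algorithms (SAs) with controlled Markov noise. He allows a continuous state space, an arbitrary control and several invariant distributions. His convergence theorem takes stability, that is, almost sure boundedness of the iterates, as a hypothesis.

The usual test for stability is that of Borkar and Meyn \cite{BM}. Its versions for Markov noise in \cite{BCDKM} and \cite{LCZ} need ergodicity or a law of large numbers. Ramaswamy and Bhatnagar \cite{RB} give a test that needs neither, with temporal difference learning (TD) on continuous state spaces as the intended application. They form a differential inclusion (DI) from the drifts at all states, and ask that it attract the unit ball into its interior. This guarantees stability for every noise process at once. However, TD with linear function approximation has a drift matrix of rank one at each state. The DI then has whole hyperplanes of rest points, and the test is never met in dimension two or more. The question behind \cite{RB} therefore remains: when is TD on a continuous state space stable under every controlled Markov noise?

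For on-policy sampling TD converges, by Tsitsiklis and Van Roy \cite{TVR}. Off-policy divergence is known from specially built chains and features \cite{Baird,TVR}. For a fixed sampling distribution, stability is a matter of eigenvalues, see Ghosh and Bellemare \cite{GB}. When the distribution varies, one faces a switched linear system. Criteria then involve quantities such as the joint spectral radius, as in the work of Lee and Lim \cite{LL} on Q-learning. An explicit answer is not to be expected in general, since a stable switched system need not have a quadratic Lyapunov function \cite{DM}.

We show that on a continuous state space there is an explicit answer. \textit{Under two non-degeneracy conditions, an SA with rank-one drift is stable under every exploring sampling process if and only if it is a stochastic gradient descent for some inner product. If it is not, then a schedule fixed in advance makes it diverge exponentially in the sum of the step-sizes.} The dynamics, the features and the discount factor are all given, and only the sampling is chosen. No differentiability is assumed. The main step is to show that any invariant norm forces a kernel built from the features to satisfy Kolmogorov's cycle criterion for reversibility \cite{Kelly}.

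This step is related to the theorem of Blaschke and Kakutani \cite{Kakutani}: in dimension at least three, a norm that admits norm-one projections onto all hyperplanes is Euclidean. Ivanov, Mamaev and Nordskova \cite{IMN} prove a local version for an open set of subspaces. We may have only a curve of hyperplanes, and we argue differently, by multiplying projections around small loops. The idea that such a loop measures a curvature comes from the theory of adiabatic transport \cite{Kato,Simon}. The invariant norm is supplied by a theorem of Barabanov \cite{Barabanov}.

Barnard \cite{Barnard} observed that TD is in general not a gradient method, and Ollivier \cite{Ollivier} showed that on-policy TD is one for reversible chains. Our result shows that, under arbitrary sampling, a gradient structure is necessary for stability. In Section~\ref{sec:td} we find that an exactly representable value function, Bellman completeness, a small discount factor and multi-step returns, even taken together, cannot replace it. In Section~\ref{sec:forecast} we turn to the forecasting problem considered in \cite{RB}, with non-linear predictors.

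\subsection{Notations \& Definitions}\label{sec:def}
We write $\nm{\cdot}$ for the Euclidean norm and $co$ for the convex hull. The letter $C$ stands for a finite constant that may change from line to line.

\noindent\textit{\textbf{[Irreducible set]}} A set of $d\times d$ matrices is irreducible if $\{0\}$ and $\R^d$ are the only subspaces invariant under all its members.

\noindent\textit{\textbf{[Strongly connected matrix]}} A square matrix $K$ is strongly connected if the directed graph with edges $\{(i,j): K_{ij}\neq0\}$ is. Equivalently, no reordering of the indices makes $K$ block triangular. This property passes from $K$ to $K^{-1}$.

\noindent\textit{\textbf{[Continuum]}} A continuum is a non-empty compact connected set. A sequence of continua in a compact metric space has a subsequence that converges in the Hausdorff metric, and the limit is a continuum.

\noindent\textit{\textbf{[Supporting pair]}} Let $N$ be a norm on a subspace $E\subseteq\R^d$. We call $(x,p)\in E\times E$ a supporting pair if $N(x)=p^Tx=1$ and $p^Tv\le N(v)$ for all $v\in E$. The one-sided derivative of $N$ at $x$ in the direction $v$ is the maximum of $p^Tv$ over such $p$. Hence, if a linear map $R$ of $E$ has $p^TRx\le0$ for all supporting pairs, then $e^{tR}$ does not increase $N$ for $t\ge0$.

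\noindent\textit{\textbf{[Exponent \& extremal norm]}} Let $\mathcal{B}$ be a compact irreducible set of matrices. Barabanov's theorem (\cite{Barabanov}, see also \cite{Wirth}) provides a number $\rho(\mathcal{B})$ and a norm $N$ with the following properties. Every solution of $\dot x(t)\in\{Bx(t): B\in co(\mathcal{B})\}$ satisfies
\[
N(x(t))\le e^{\rho(\mathcal{B})t}N(x(0)),\qquad t\ge0,
\]
and from every initial point some solution attains equality for all $t\ge 0$. We call $\rho(\mathcal{B})$ the exponent and $N$ an extremal norm of $\mathcal{B}$.

\section{Assumptions}\label{sec:assumptions}
We study the recursion in $\R^d$ given by
\begin{equation}\label{eq:sa}
x_{n+1}=x_n+a(n)\left[h(x_n,y_n)+M_{n+1}\right],\quad h(x,s):=\left(r(s)-\psi(s)^Tx\right)\phi(s).
\end{equation}
The initial point $x_0$ is deterministic. In $TD(0)$, $\phi$ is the feature map and $\psi=\phi-\gamma P\phi$, where $P$ is the transition operator and $\gamma$ is the discount factor.

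\textbf{(A1)(i)} $S$ is a compact, locally path connected metric space. The maps $\phi,\psi:S\to\R^d$ and $r:S\to\R$ are continuous.

\textbf{(A1)(ii)} The \emph{sampling process} $\{y_n\}_{n\ge0}$ takes values in $S$. There is a filtration $\{\F_n\}_{n\ge0}$ such that $y_n$ and $M_{n+1}$ are $\F_{n+1}$-measurable.

\textbf{(A2)} $\Ex[M_{n+1}\mid\F_n]=0$ and $\Ex[\nm{M_{n+1}}^2\mid\F_n]\le C(1+\nm{x_n}^2)$ for $n\ge0$.

\textbf{(A3)} The step-sizes are deterministic, $0<a(n)\le1$, $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$. We put $t(n):=\sum_{i<n}a(i)$.

Every controlled Markov process in the sense of \cite{BorkarM,RB} is a sampling process. We call a sampling process \emph{exploring} if there are $\epsilon>0$ and a probability measure $\nu$ with support $S$ such that $\Pb(y_n\in\cdot\mid\F_n)\ge\epsilon\nu(\cdot)$ for all $n$.

Define
\[
A(s):=-\phi(s)\psi(s)^T,\qquad \mathcal{A}:=\{A(s):s\in S\},\qquad k(s,s'):=\psi(s)^T\phi(s').
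\]
The DI that \cite{RB} associates with (\ref{eq:sa}) is
\begin{equation}\label{eq:di}
\dot x(t)\in co\{A(s)x(t): s\in S\}.
\end{equation}
The next two assumptions are the non-degeneracy conditions.

\textbf{(F1)} For every non-empty open $U\subseteq S$, each of the sets $\phi(U)$ and $\psi(U)$ spans a subspace of dimension at least four.

\textbf{(F2)} The set $\mathcal{A}$ is irreducible.

\begin{observation}\label{obs:F}
Let $S$ be connected, and let $\phi(S)$ and $\psi(S)$ each span $\R^d$.

(a) If $k(s,s)\neq0$ for all $s$, then $(F2)$ holds.

(b) Suppose that $d\ge4$, that $S$ is a convex body or a real analytic manifold, and that $\phi$ and $\psi$ are real analytic. Then $(F1)$ and $(F2)$ hold.
\end{observation}
\begin{proof}
If $L$ is an invariant subspace, then the closed sets $\{s:\phi(s)\in L\}$ and $\{s:\psi(s)\perp L\}$ cover $S$. In case (a) they are disjoint. In case (b) one of them has an interior point. In both cases one of them is all of $S$, so $L=\R^d$ or $L=\{0\}$. In case (b), analyticity also shows that $\phi(U)$ and $\psi(U)$ span $\R^d$.
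\end{proof}

The condition that will turn out to decide stability is the following.

\textbf{(G)} There is a symmetric positive definite matrix $Q$ such that $Q\phi(s)\psi(s)^T$ is symmetric and positive semi-definite for every $s\in S$.

Let $S_0:=\{s:A(s)\ne0\}$, which is open and dense by $(F1)$. Condition $(G)$ says that $Q\phi(s)=\mu(s)\psi(s)$ with $\mu(s)>0$ for $s\in S_0$. For these states,
\[
h(x,s)=-\mu(s)\,Q^{-1}\nabla_x\,\tfrac12\left(r(s)-\psi(s)^Tx\right)^2 .
\]
So $(G)$ means that (\ref{eq:sa}) is a stochastic gradient descent on a weighted squared error, for the inner product defined by $Q$.

\begin{observation}\label{obs:G}
Suppose $(G)$ holds. Then for all $s_1,\dots,s_m\in S$, with $s_{m+1}:=s_1$,
\begin{equation}\label{eq:cycle}
\prod_{i=1}^m k(s_i,s_{i+1})=\prod_{i=1}^m k(s_{i+1},s_i).
\end{equation}
If $(F2)$ also holds, then the only symmetric solutions $X$ of the linear equations $XA(s)=A(s)^TX$, $s\in S$, are the multiples of $Q$.
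\end{observation}
\begin{proof}
Both sides of (\ref{eq:cycle}) vanish unless all $s_i$ lie in $S_0$. On $S_0\times S_0$ the kernel $\mu(s)k(s,s')=\phi(s)^TQ\phi(s')$ is symmetric, and (\ref{eq:cycle}) follows. For the second claim, $Q^{-1}X$ has real eigenvalues and commutes with every $A(s)$. Its eigenspaces are invariant, so it is a multiple of the identity.
\end{proof}

Thus $(G)$ is checked by solving linear equations and testing one matrix for definiteness. It is refuted by any three states that violate (\ref{eq:cycle}). We end the section with a discrete time form of Barabanov's theorem.

\begin{lemma}\label{lem:bar}
Let $\mathcal{B}$ be compact and irreducible, with exponent $\rho$ and extremal norm $N$.

(a) $N(x+aBx)\le(1+a\rho+Ca^2)N(x)$ for all $x\in\R^d$, $B\in\mathcal{B}$ and $a\in[0,1]$.

(b) For every $x$ there is $B\in\mathcal{B}$ with $N(x+aBx)\ge(1+a\rho)N(x)$ for all $a\ge0$.

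(c) If $\rho>0$, then every compact set $\mathcal{B}'$ close enough to $\mathcal{B}$ in the Hausdorff metric is irreducible and has $\rho(\mathcal{B}')\ge\rho/2$.
\end{lemma}
\begin{proof}
Part (a) holds because $I+aB=e^{aB}+O(a^2)$.

For (b), take a solution from $x$ with $N(x(t))=e^{\rho t}N(x)$. Along some sequence $t\downarrow0$, the quotient $(x(t)-x)/t$ tends to $Bx$ for some $B\in co(\mathcal{B})$. The one-sided derivative of $N$ at $x$ in the direction $Bx$ is then $\rho N(x)$. This derivative is convex in $B$, so it is at least $\rho N(x)$ for some $B\in\mathcal{B}$. Now use the convexity of $a\mapsto N(x+aBx)$.

For (c), if reducible sets converged to $\mathcal{B}$, then a limit point of their invariant subspaces would contradict the irreducibility of $\mathcal{B}$. By (b), if $\mathcal{B}'$ is close enough, then for every $x$ some $B'\in\mathcal{B}'$ has $N(x+aB'x)\ge(1+a\rho/2)N(x)$. Iterate this with a fixed $a$ and compare with (a) for $\mathcal{B}'$. We get $\rho/2\le\rho(\mathcal{B}')+Ca$, and we let $a\downarrow0$.
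\end{proof}

\section{Stability analysis}\label{sec:stability}
Assume $(A1)(i)$, $(F1)$ and $(F2)$, and let $N$ be an extremal norm of $\mathcal{A}$. Every vector orthogonal to some $\psi(s)$ is a constant solution of (\ref{eq:di}), so $\rho(\mathcal{A})\ge0$. Our aim is to show that $\rho(\mathcal{A})=0$ implies $(G)$. \emph{In Lemmas~\ref{lem:proj}--\ref{lem:cycle} we suppose that $\rho(\mathcal{A})=0$.} Then $e^{tB}$ does not increase $N$ when $t\ge0$ and $B$ is a finite sum of members of $\mathcal{A}$.

For a tuple $\bs=(s_1,\dots,s_m)\in S^m$, let $\Phi_\bs$ and $\Psi_\bs$ be the $d\times m$ matrices with columns $\phi(s_i)$ and $\psi(s_i)$. Let $K_\bs:=\Psi_\bs^T\Phi_\bs=(k(s_i,s_j))_{i,j}$. We call $\bs$ \emph{independent} if $\Phi_\bs$ and $\Psi_\bs$ both have rank $m$.

\begin{lemma}\label{lem:proj}
If $\bs$ is independent, then all principal minors of $K_\bs$ are positive. Further, the projection $\Pi_\bs:=I-\Phi_\bs K_\bs^{-1}\Psi_\bs^T$ onto $\ker\Psi_\bs^T$ along the range of $\Phi_\bs$ does not increase $N$.
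\end{lemma}
\begin{proof}
We drop the subscript. The maps $T_t:=e^{-t\Phi\Psi^T}$, $t\ge0$, do not increase $N$. Suppose $Kz=0$, and choose $x$ with $\Psi^Tx=z$. Then $T_tx=x-t\Phi z$, which forces $z=0$. So $K$ is invertible. Since $T_t\Phi=\Phi e^{-tK}$, the matrices $e^{-tK}$ are bounded. Hence $K$ has no negative eigenvalue, and $\det K>0$. The same argument applies to every sub-tuple.

Finally, $T_t=\Pi+\Phi e^{-tK}K^{-1}\Psi^T$, and $\int_0^\tau e^{-tK}dt=K^{-1}(I-e^{-\tau K})$ is bounded. So $\Pi$ is the limit of the averages $\tau^{-1}\int_0^\tau T_t\,dt$ as $\tau\to\infty$.
\end{proof}

We call an independent tuple $\bs$ \emph{free} if, for every $i$ and every neighborhood $U$ of $s_i$, the set $\phi(U)$ is not contained in the range of $\Phi_\bs$ and the set $\psi(U)$ is not contained in the range of $\Psi_\bs$. The next lemma moves a free tuple around a small loop, multiplies the projections met on the way, and rescales.

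\begin{lemma}\label{lem:loop}
Let $\bs\in S^m$ be free, $m\ge2$. Put $E:=\ker\Psi_\bs^T$ and $(c_{ij}):=K_\bs^{-1}$. There are continua $\Gamma_1,\dots,\Gamma_m\subset E\times E$ with the following properties.

(a) Each $\Gamma_i$ contains $(0,0)$ and at least one other point. Moreover, $\Gamma_1$ contains a point $(u,w)$ with $u\ne0$ and a point $(u,w)$ with $w\neq0$.

(b) Let $(u_i^l,w_i^l)\in\Gamma_i$ for $1\le i\le m$ and $0\le l\le L$, where these points equal $(0,0)$ for $l=0$ and $l=L$. Then every supporting pair $(x,p)$ of $(E,N)$ satisfies
\begin{equation}\label{eq:loop}
\sum_{l=1}^L\sum_{i,j=1}^m c_{ij}\,(p^Tu_i^l)\,(w_j^l-w_j^{l-1})^Tx\ \ge\ 0 .
\end{equation}
\end{lemma}
\begin{proof}
Write $\Phi,\Psi,K,\Pi$ for the matrices of $\bs$. For $y\in S$, let $u(y):=\Pi\phi(y)$, and let $w(y)$ be the orthogonal projection of $\psi(y)$ onto $E$. These are continuous maps into $E$ that vanish at every $s_i$. Since $\bs$ is free, neither vanishes identically near any $s_i$.

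We first compute products of projections. A tuple $\by$ near $\bs$ is independent. Define $U_\by:\R^m\to E$ and $W_\by:E\to\R^m$ by
\begin{align*}
U_\by&:=[u(y_1)\ \cdots\ u(y_m)]\,(K^{-1}\Psi^T\Phi_\by)^{-1},\\
W_\by&:=(\Psi_\by^T\Phi)^{-1}[w(y_1)\ \cdots\ w(y_m)]^T .
\end{align*}
Every vector is uniquely of the form $e+\Phi z$, with $e\in E$ and $z\in\R^m$. In these coordinates,
\[
\operatorname{range}\Phi_\by=\{U_\by z+\Phi z:z\in\R^m\},\qquad
\ker\Psi_\by^T=\{e-\Phi W_\by e:e\in E\}.
\]
Suppose $\Pi_\by$ maps $e'-\Phi W_{\by'}e'$ to $e-\Phi W_\by e$. The difference of these vectors lies in the range of $\Phi_\by$, so $e-e'=-U_\by(W_\by e-W_{\by'}e')$. Now let $\by^0,\dots,\by^L$ be near $\bs$, with $\by^0=\by^L=\bs$. Since $W_\bs=0$,
\begin{equation}\label{eq:product}
\Pi_{\by^L}\cdots\Pi_{\by^1}\big|_E=\prod_{l=1}^{L}(I+U_{\by^l}W_{\by^l})^{-1}(I+U_{\by^l}W_{\by^{l-1}}),
\end{equation}
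with later factors on the left. By Lemma~\ref{lem:proj}, this map does not increase $N$.

Next we choose the scales. Fix $n\ge1$. For each $i\ge2$, take a path that starts at $s_i$, stays within distance $1/n$ of it, and reaches a point where $u\ne0$. Choose $\eta_n>0$ such that $\nm{u}$ exceeds $\eta_n$ somewhere on each of these paths. Then take a path that starts at $s_1$, stays within distance $1/n$ of it, has $\nm{u}\le\eta_n$ throughout, and on which neither $u$ nor $w$ vanishes identically. Let $\alpha_n$ and $\beta_n$ be the maxima of $\nm{u}$ and $\nm{w}$ on this last path. They are positive and tend to zero. For $i\ge2$, stop the $i$th path when $\max\{\nm{u}/\alpha_n,\nm{w}/\beta_n\}$ first equals $1$.

The image of the $i$th path under $(u/\alpha_n,w/\beta_n)$ is a continuum in the product of two unit balls. Along a subsequence these images converge, for every $i$, to a continuum $\Gamma_i$. Property (a) holds by construction.

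For (b), choose tuples $\by^l$ on the $n$th paths whose rescaled images tend to the given points, with $\by^0=\by^L=\bs$. As $n\to\infty$ along the subsequence,
\[
U_{\by^l}/\alpha_n\to[u_1^l\ \cdots\ u_m^l],\qquad
W_{\by^l}/\beta_n\to K^{-1}[w_1^l\ \cdots\ w_m^l]^T .
\]
Since $L$ is fixed, the map (\ref{eq:product}) equals $I-\alpha_n\beta_n(D+o(1))$, where
\[
D:=\sum_{l=1}^L\sum_{i,j=1}^m c_{ij}\,u_i^l\,(w_j^l-w_j^{l-1})^T .
\]
Apply it to $x$ and pair the result with $p$. This gives $1-\alpha_n\beta_n(p^TDx+o(1))\le1$. Hence $p^TDx\ge0$, which is (\ref{eq:loop}).
\end{proof}

A loop can be traversed in either direction. This turns (\ref{eq:loop}) into an identity.

\begin{lemma}\label{lem:sym}
Let $\bs\in S^m$ be free, $m\ge2$, and let $K_\bs$ be strongly connected. Then there are $\mu_1,\dots,\mu_m>0$ with $\mu_ik(s_i,s_j)=\mu_jk(s_j,s_i)$ for all $i,j$.
\end{lemma}
\begin{proof}
We use the notation of Lemma~\ref{lem:loop}. By Lemma~\ref{lem:proj}, $c_{ii}>0$ for every $i$.

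Fix a supporting pair $(x,p)$. Let $\Delta_i\subset\R^2$ be the image of $\Gamma_i$ under $(u,w)\mapsto(\xi,\zeta):=(p^Tu,w^Tx)$. It is a continuum containing the origin. In (\ref{eq:loop}), keep all indices but $i$ at the origin, and let index $i$ go back and forth many times between two points $(\xi,\zeta)$ and $(\xi',\zeta')$ of $\Delta_i$. Each round trip adds $c_{ii}(\xi-\xi')(\zeta-\zeta')$ to the sum. Hence
\begin{equation}\label{eq:mono}
(\xi-\xi')(\zeta-\zeta')\ge0 .
\end{equation}
It follows that $|\xi-\xi'|+|\zeta-\zeta'|=|(\xi+\zeta)-(\xi'+\zeta')|$. The values of $\xi+\zeta$ on $\Delta_i$ fill an interval. So, for every $q$, any point of $\Delta_i$ can be reached from the origin by $q$ steps within $\Delta_i$, each of length $O(1/q)$.

Take $i\neq j$, and points $(\xi_i,\zeta_i)\in\Delta_i$ and $(\xi_j,\zeta_j)\in\Delta_j$. Move index $i$ out to its point in $q$ such steps, and then move index $j$ out. Next retrace the steps of $i$, and finally those of $j$. A step and its reversal together contribute $O(1/q^2)$ to the diagonal terms of (\ref{eq:loop}), so these terms add up to $O(1/q)$. The off-diagonal terms give $c_{ij}\xi_i\zeta_j$ on the second leg, $-c_{ji}\xi_j\zeta_i$ on the third, and zero on the other two. Let $q\to\infty$, and then exchange the roles of $i$ and $j$. We obtain $c_{ij}\xi_i\zeta_j=c_{ji}\xi_j\zeta_i$.

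The supporting pair was arbitrary. So for any $(u_i,w_i)\in\Gamma_i$ and $(u_j,w_j)\in\Gamma_j$, the map $R:=c_{ij}u_iw_j^T-c_{ji}u_jw_i^T$ has $p^TRx=0$ for all supporting pairs. Hence $e^{tR}$ is an isometry of $(E,N)$ for every real $t$. The linear isometries of $(E,N)$ form a compact group, so they all preserve one inner product $\langle\cdot,\cdot\rangle$ on $E$. Then $\langle x,Rx\rangle=0$, that is,
\begin{equation}\label{eq:forms}
c_{ij}\,\langle x,u_i\rangle\,(w_j^Tx)=c_{ji}\,\langle x,u_j\rangle\,(w_i^Tx)\qquad\text{for all }x\in E.
\end{equation}

We claim that every non-zero point of every $\Gamma_j$ has both components non-zero. Suppose $\Gamma_j$ contains $(0,w_j)$ with $w_j\ne0$. If $i\ne j$ and $c_{ij}\ne0$, then (\ref{eq:forms}) shows that the first component vanishes on all of $\Gamma_i$. In particular, $\Gamma_i$ contains a point $(0,w_i)$ with $w_i\ne0$, and we can repeat the argument. As $K_\bs^{-1}$ is strongly connected, the first component vanishes on all of $\Gamma_1$. This contradicts Lemma~\ref{lem:loop}(a). Points $(u_j,0)$ with $u_j\neq 0$ are excluded in the same way, by following the edges in the other direction.

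Now fix a non-zero point $(u_i,w_i)\in\Gamma_i$ for each $i$. Choose $x\in E$ at which none of the linear forms $\langle\cdot,u_i\rangle$ and $w_i^T$ vanishes, and put $\mu_i:=\langle x,u_i\rangle/(w_i^Tx)$. By (\ref{eq:forms}),
\begin{equation}\label{eq:muc}
\mu_ic_{ij}=\mu_jc_{ji}\qquad\text{for all }i,j.
\end{equation}

It remains to settle the signs. By (\ref{eq:mono}) with $(\xi',\zeta')=(0,0)$, the maps $e^{-tu_iw_i^T}$, $t\ge0$, do not increase $N$. As in Lemma~\ref{lem:proj}, this gives $w_i^Tu_i>0$. Let $i\neq j$ and $c_{ij}\ne0$. Then (\ref{eq:forms}) gives two factorizations of a non-zero quadratic form, so there are two cases.
\begin{itemize}
\item The form $\langle\cdot,u_i\rangle$ is proportional to $w_i^T$, and likewise for $j$. Evaluating at $u_i$ gives $\mu_i=\langle u_i,u_i\rangle/(w_i^Tu_i)>0$. Similarly $\mu_j>0$.
\item We have $u_j=\sigma u_i$ and $w_j=\tau w_i$ for some scalars $\sigma,\tau$. Then $\sigma\tau=(w_j^Tu_j)/(w_i^Tu_i)>0$, so $\mu_j/\mu_i=\sigma/\tau>0$.
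\end{itemize}
In both cases $\mu_i$ and $\mu_j$ have the same sign. So (\ref{eq:muc}) remains true when each $\mu_i$ is replaced by $|\mu_i|$. Thus $\Lambda K_\bs^{-1}$ is symmetric for a positive diagonal matrix $\Lambda$. Then so is $\Lambda K_\bs=\Lambda(\Lambda K_\bs^{-1})^{-1}\Lambda$.
\end{proof}

A long cycle of states need not be free, since $(F1)$ provides only four dimensions near each state. However, in a shortest cycle that violates (\ref{eq:cycle}), each state interacts only with itself and its two neighbors. This leaves one dimension to spare.

\begin{lemma}\label{lem:cycle}
We have $k(s,s')k(s',s)\ge0$ for all $s,s'\in S$. The identity (\ref{eq:cycle}) holds for all $m$ and all $s_1,\dots,s_m\in S$.
\end{lemma}
\begin{proof}
Suppose not. If the first claim fails, put $m:=2$. Otherwise let $m\ge3$ be the least length for which (\ref{eq:cycle}) fails. By continuity, there are non-empty open sets $U_1,\dots,U_m$ such that the failure occurs at every tuple of $\mathcal{U}:=U_1\times\cdots\times U_m$. After reversing the order and shrinking the sets if necessary, we may assume that $\prod_ik(s_i,s_{i+1})\ne0$ on $\mathcal{U}$. Indices are taken modulo $m$.

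We first show that
\begin{equation}\label{eq:chord}
k=0\text{ on }U_i\times U_j\qquad\text{whenever }j\notin\{i-1,i,i+1\}.
\end{equation}
There is nothing to prove if $m\le3$. Otherwise suppose that $k(s_i,s_j)\ne0$ for some $\bs\in\mathcal{U}$ and some such $i,j$. The cycles $(s_i,s_j,s_{j+1},\dots,s_{i-1})$ and $(s_j,s_i,s_{i+1},\dots,s_{j-1})$ are shorter than $m$, so both satisfy (\ref{eq:cycle}). The first has a non-zero product, so $k(s_j,s_i)\ne0$. Multiply the two identities and cancel $k(s_i,s_j)k(s_j,s_i)$. The result is (\ref{eq:cycle}) for $\bs$, a contradiction.

Next we show that, for every $\bs\in\mathcal{U}$, every $i$ and every non-empty open $U\subseteq U_i$,
\begin{equation}\label{eq:free}
\phi(U)\not\subseteq\operatorname{range}\Phi_\bs\qquad\text{and}\qquad\psi(U)\not\subseteq\operatorname{range}\Psi_\bs .
\end{equation}
By $(F1)$, the preimage under $\phi$ or $\psi$ of a subspace of dimension at most three is closed and nowhere dense. So we can pick an independent tuple $\by\in U^4$, one point at a time. By Lemma~\ref{lem:proj}, $\Psi_\by^T\Phi_\by$ has rank four. By (\ref{eq:chord}), each of $\Psi_\by^T\Phi_\bs$ and $\Phi_\by^T\Psi_\bs$ has at most three non-zero columns. Hence the range of $\Phi_\by$ is not contained in that of $\Phi_\bs$, and likewise for $\Psi$. This proves (\ref{eq:free}).

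Now choose $s_i\in U_i$ successively, so that $\phi(s_i)$ and $\psi(s_i)$ lie outside the spans of their respective predecessors. This is possible because, by (\ref{eq:free}), the excluded points form two closed nowhere dense subsets of $U_i$. The resulting tuple $\bs$ is independent, and by (\ref{eq:free}) it is free. The matrix $K_\bs$ is strongly connected because every $k(s_i,s_{i+1})$ is non-zero. Lemma~\ref{lem:sym} now shows that $\bs$ satisfies both claims. This contradicts $\bs\in\mathcal{U}$.
\end{proof}

\begin{theorem}[The Stability Criterion]\label{thm:di}
Under $(A1)(i)$, $(F1)$ and $(F2)$, the following are equivalent: (i) condition $(G)$ holds; (ii) every solution of (\ref{eq:di}) is bounded; (iii) $\rho(\mathcal{A})=0$. If they fail, then $\rho(\mathcal{A})>0$.
\end{theorem}
\begin{proof}
Under $(G)$, the function $x^TQx$ does not increase along solutions, so (i) implies (ii). We know that $\rho(\mathcal{A})\ge0$, and that some solution grows like $e^{\rho(\mathcal{A})t}$. So (ii) implies (iii).

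Assume (iii). Draw an edge $s\to s'$ between points of $S_0$ when $k(s,s')\ne0$. Fix $s_0\in S_0$. Let $S_1$ be the set of points from which $s_0$ can be reached, including $s_0$ itself. Since $A(s)\phi(s')=-k(s,s')\phi(s)$, the span of $\phi(S_1)$ is invariant under $\mathcal{A}$. By $(F2)$ it is $\R^d$. So every $s\in S_0$ has an edge into $S_1$, and $S_1=S_0$. As $s_0$ was arbitrary, every edge lies on a cycle. By Lemma~\ref{lem:cycle}, the reverse of an edge $s\to s'$ is again an edge, and $k(s,s')/k(s',s)>0$.

As in Kolmogorov's criterion, let $\mu(s)>0$ be the product of these ratios along a path from $s_0$ to $s$. By (\ref{eq:cycle}) it does not depend on the path. Therefore
\[
\mu(s)k(s,s')=\mu(s')k(s',s),\qquad s,s'\in S_0 .
\]
Choose $s_1,\dots,s_d\in S_0$ such that the $\phi(s_j)$ form a basis, and define $Q$ by $Q\phi(s_j):=\mu(s_j)\psi(s_j)$. The matrix with entries $\phi(s_i)^TQ\phi(s_j)=\mu(s_j)k(s_j,s_i)$ is symmetric, so $Q$ is symmetric. For $s\in S_0$ and every $j$,
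\[
\phi(s_j)^TQ\phi(s)=\mu(s_j)k(s_j,s)=\mu(s)k(s,s_j)=\phi(s_j)^T\mu(s)\psi(s).
\]
Hence $Q\phi(s)=\mu(s)\psi(s)$ on $S_0$.

The orthogonal complement of $\psi(S_0)$ is a proper invariant subspace, so it is $\{0\}$. Thus $Q$ is invertible, and the tuple $(s_1,\dots,s_d)$ is independent. By Lemma~\ref{lem:proj}, the matrix $(\phi(s_i)^TQ\phi(s_j))$ has positive principal minors. So $Q$ is positive definite. Finally, $Q\phi(s)\psi(s)^T$ equals $\mu(s)\psi(s)\psi(s)^T$ on $S_0$, and it vanishes elsewhere. This is $(G)$.
\end{proof}

\section{Convergence and divergence analysis}\label{sec:convergence}
We now pass from the DI to the recursion. Divergence will be produced by sampling processes of the form
\begin{equation}\label{eq:sampler}
\Pb(y_n\in\cdot\mid\F_n)=(1-\epsilon)\,\delta_{z_n}+\epsilon\,\nu ,
\end{equation}
where the \emph{schedule} $\{z_n\}_{n\ge0}\subseteq S$ is deterministic. This is a controlled Markov process with the continuous kernel $p(\cdot\mid y,z,x)=(1-\epsilon)\delta_z+\epsilon\nu$. The samples are independent, and the control never looks at the iterates. The following is our main result.

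\begin{theorem}[Stability \& Divergence]\label{thm:main}
Assume $(A1)$--$(A3)$, $(F1)$ and $(F2)$.

(a) Suppose $(G)$ holds. If the sampling process is exploring, then $\sup_n\nm{x_n}<\infty$ a.s. If $r=\psi^Tx^*$ for some $x^*\in\R^d$, then $\sup_n\nm{x_n}<\infty$ a.s.\ for every sampling process, and $x_n\to x^*$ a.s.\ for every exploring one.

(b) Suppose $(G)$ fails. There are $\lambda>0$, $\epsilon_0>0$ and a finite set $Z\subset S$, depending only on $\phi$ and $\psi$, with the following property. Given the step-sizes, $r$, any $\epsilon\in[0,\epsilon_0]$ and any probability measure $\nu$ on $S$, there are a schedule in $Z$ and an affine hyperplane $H\subset\R^d$ such that, under (\ref{eq:sampler}),
\[
\Pb\left(\liminf_{n\to\infty}e^{-\lambda t(n)}\nm{x_n}>0\right)>0
\]
for every $x_0\notin H$ and every noise sequence satisfying $(A2)$.

In particular, (\ref{eq:sa}) is stable for all initial points and all exploring sampling processes if and only if $(G)$ holds. When $r=\psi^Tx^*$, the word `exploring' may be omitted.
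\end{theorem}
\begin{proof}
(a) We use the Robbins--Siegmund theorem \cite{RS} in the following form. Let $V_n$ and $Y_n$ be non-negative and adapted, with
\[
\Ex[V_{n+1}\mid\F_n]\le(1+Ca(n)^2)V_n+Ca(n)^2-Y_n .
\]
Then almost surely $V_n$ has a finite limit and $\sum_nY_n<\infty$.

Write $\nm{x}_Q^2:=x^TQx$. If $\nu$ has support $S$, then $-\int QA(s)\,\nu(ds)$ is positive definite. Indeed, it is positive semi-definite, and its kernel is annihilated by every $A(s)$, so the kernel is $\{0\}$ by $(F2)$. Hence, for an exploring process, there is $c>0$ such that
\begin{equation}\label{eq:coercive}
v^TQ\,\Ex[A(y_n)\mid\F_n]\,v\le-c\nm{v}_Q^2,\qquad v\in\R^d .
\end{equation}
So there is $R$ with $x_n^TQ\,\Ex[h(x_n,y_n)\mid\F_n]\le0$ whenever $\nm{x_n}_Q\ge R$. The function $V(x):=((\nm{x}_Q-R)^+)^2$ has the Lipschitz gradient $2(1-R/\nm{x}_Q)^+Qx$. The Robbins--Siegmund theorem therefore applies with $V_n=V(x_n)$ and $Y_n=0$, and the iterates are bounded.

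If $r=\psi^Tx^*$, then $h(x,s)=A(s)(x-x^*)$. For any sampling process we may take $V_n=\nm{x_n-x^*}_Q^2$ and $Y_n=0$. For an exploring one, (\ref{eq:coercive}) allows $Y_n=2c\,a(n)V_n$. Since $\sum_na(n)=\infty$, the limit of $V_n$ is then zero.

(b) By Theorem~\ref{thm:di}, $\lambda:=\rho(\mathcal{A})/2$ is positive. Let $Z$ be a fine enough finite net of $S$, and let $\epsilon_0$ be small enough. By Lemma~\ref{lem:bar}(c), for all $\epsilon\le\epsilon_0$ and all $\nu$, the matrices
\[
B(z):=(1-\epsilon)A(z)+\epsilon\int A(s)\,\nu(ds),\qquad z\in Z,
\]
form an irreducible set with exponent $\rho\ge\lambda$. Let $N'$ be an extremal norm of this set. Fix $v_0\ne0$. Using Lemma~\ref{lem:bar}(b), choose $z_n\in Z$ successively so that
\[
v_{n+1}:=(I+a(n)B(z_n))v_n\quad\text{satisfies}\quad N'(v_{n+1})\ge(1+a(n)\rho)N'(v_n).
\]
This defines the schedule. For $m\le n$, put
\[
L_{m,n}:=e^{-\rho(t(n)-t(m))}\,(I+a(n-1)B(z_{n-1}))\cdots(I+a(m)B(z_m)).
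\]
These matrices are deterministic. Since $\sum_na(n)^2<\infty$, they are uniformly bounded by Lemma~\ref{lem:bar}(a), and $\inf_n\nm{L_{0,n}v_0}>0$.

Under (\ref{eq:sampler}), the recursion reads
\[
x_{n+1}=(I+a(n)B(z_n))x_n+a(n)(b_n+M'_{n+1}).
\]
Here $b_n:=\Ex[r(y_n)\phi(y_n)\mid\F_n]$ is deterministic and bounded, and $M'_{n+1}$ satisfies $(A2)$. For $X_n:=e^{-\rho t(n)}x_n$ we get
\begin{equation}\label{eq:var}
X_n=L_{m,n}X_m+\sum_{l=m}^{n-1}a(l)e^{-\rho t(l+1)}L_{l+1,n}(b_l+M'_{l+1}).
\end{equation}
We have $\sum_{l\ge m}a(l)e^{-\rho t(l+1)}\le e^{-\rho t(m)}/\rho$, and the martingale terms in (\ref{eq:var}) are orthogonal. Hence
\[
\Ex[\nm{X_n}^2\mid\F_m]\le C\left(\nm{X_m}+e^{-\rho t(m)}\right)^2+C\sum_{l=m}^{n-1}a(l)^2\,\Ex[\nm{X_l}^2\mid\F_m].
\]
By the discrete Gronwall inequality, there is $C_1$ such that
\begin{equation}\label{eq:second}
\Ex[\nm{X_n}^2\mid\F_m]\le C_1^2\left(\nm{X_m}+e^{-\rho t(m)}\right)^2,\qquad m\le n.
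\end{equation}

By (\ref{eq:var}), $\Ex X_n=L_{0,n}x_0+g_n$, where $g_n$ is bounded and depends neither on $x_0$ nor on the noise. Pass to a subsequence along which $L_{0,n}\to L$ and $g_n\to g$. Since $L\ne0$, the set $\{x:Lx+g=0\}$ is contained in an affine hyperplane $H$.

Let $x_0\notin H$, and put $\delta:=\nm{Lx_0+g}/3>0$. Choose $\eta>0$ and $m_0$ with $C_1(\eta+e^{-\rho t(m_0)})\le\delta$. Let $\tau$ be the first $m\ge m_0$ with $\nm{X_m}\le\eta$. Applying (\ref{eq:second}) on each event $\{\tau=m\}$ gives $\Ex[\nm{X_n};\,\tau\le n]\le\delta$. For large $n$ in the subsequence we have $\Ex\nm{X_n}\ge2\delta$, and so
\[
\delta\le\Ex[\nm{X_n};\,\tau>n]\le C_1(\nm{x_0}+1)\,\Pb(\tau>n)^{1/2}.
\]
Thus $\Pb(\tau=\infty)>0$. On this event, $\nm{x_n}>\eta e^{\lambda t(n)}$ for all $n\ge m_0$.
\end{proof}

\section{Applications}
We first apply Theorem~\ref{thm:main} to $TD(0)$. We then show that $(F1)$ is sharp, and finally consider non-linear predictors.

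\subsection{Analysis of off-policy $TD(0)$}\label{sec:td}
Let $P$ be the transition operator of the policy to be evaluated, and assume that it maps continuous functions to continuous functions. Let $r$ be the reward function, let $0<\gamma<1$, and let the components of $\phi$ be linearly independent. At time $n$ a state $y_n$ is sampled, and a successor $y_n'$ is drawn from $P(y_n,\cdot)$. The update is
\begin{equation}\label{eq:td}
\theta_{n+1}=\theta_n+a(n)\left(r(y_n)+\gamma\phi(y_n')^T\theta_n-\phi(y_n)^T\theta_n\right)\phi(y_n).
\end{equation}
This is (\ref{eq:sa}) with $\psi=\phi-\gamma P\phi$, and $(A2)$ holds. The operator $I-\gamma P$ is injective on continuous functions, so $\psi(S)$ spans $\R^d$. The equation $r=\psi^T\theta^*$ says that the value function is exactly $\phi^T\theta^*$. We assume $(A1)$ and $(A3)$, and say that (\ref{eq:td}) \emph{can be made to diverge} if the conclusion of Theorem~\ref{thm:main}(b) holds.

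\begin{corollary}\label{cor:analytic}
Let $S$ be a convex body or a compact connected real analytic manifold. Let $d\ge4$, and let $\phi$ and $P\phi$ be real analytic. Then (\ref{eq:td}) is stable under all exploring sampling processes if $(G)$ holds, and can be made to diverge otherwise. Suppose that, for one discount factor, three states satisfy
\[
k(s_1,s_2)k(s_2,s_3)k(s_3,s_1)\ne k(s_2,s_1)k(s_3,s_2)k(s_1,s_3).
\]
Then (\ref{eq:td}) can be made to diverge for all $\gamma\in(0,1)$, with at most two exceptions.
\end{corollary}
\begin{proof}
The first claim follows from Observation~\ref{obs:F}(b) and Theorem~\ref{thm:main}. The difference of the two products is a non-zero polynomial in $\gamma$ of degree at most three, and it vanishes at $\gamma=0$. Away from its roots, $(G)$ fails by Observation~\ref{obs:G}.
\end{proof}

The features are \emph{Bellman complete} if $P\phi=T\phi$ for some $d\times d$ matrix $T$. In the setting of the next corollary, the divergence cannot be detected from any fixed exploring distribution.

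\begin{corollary}\label{cor:complete}
Let $S$ be connected. Let $\phi$ vanish nowhere and span at least four dimensions on every non-empty open set. Suppose that $P\phi=T\phi$, and that the features are orthonormal in $L^2(\pi)$ for an invariant probability measure $\pi$ of $P$.

(a) For every probability measure $\nu$ with support $S$, all eigenvalues of the mean matrix $\int A(s)\,\nu(ds)$ have negative real parts.

(b) If $T$ is symmetric, then (\ref{eq:td}) is stable under all exploring sampling processes. If $T$ is not symmetric, then (\ref{eq:td}) can be made to diverge for every $\gamma\in(0,1)$ and every continuous reward function.
\end{corollary}
\begin{proof}
Since $P$ is a contraction of $L^2(\pi)$, we have $\nm{T}\le1$. Put $B:=I-\gamma T$, so that $\psi=B\phi$ and $B+B^T$ is positive definite. The mean matrix is $-\Sigma B^T$, where $\Sigma:=\int\phi\phi^Td\nu$ is positive definite. It has the strict Lyapunov function $x^T\Sigma^{-1}x$, which proves (a).

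As $B$ is invertible, $(F1)$ holds. As $k(s,s)>0$, $(F2)$ holds by Observation~\ref{obs:F}(a). If $T$ is symmetric, then $(G)$ holds with $Q=B$. Conversely, $(G)$ gives $B^{-1}Q\phi(s)=\mu(s)\phi(s)$ for all $s$. The function $\mu$ is continuous and takes finitely many values, so it is constant. Then $B=Q/\mu$, and $T$ is symmetric. Now apply Theorem~\ref{thm:main}.
\end{proof}

For an example, let $S=\R/2\pi\mathbb{Z}$ and $y'=y+\xi$, where $\xi$ is Gaussian with mean $\beta$. Take the features $1$, $\sqrt2\cos js$ and $\sqrt2\sin js$ for $1\le j\le m$, where $m\ge2$. They are Bellman complete and orthonormal. The matrix $T$ is symmetric exactly when $\Ex\sin j\xi=0$ for all $j\le m$, that is, when $\sin\beta=0$. Hence an arbitrarily small drift allows TD to be made divergent, at every discount factor, even if the reward is zero. TD with $\ell$-step returns has the same drift matrices with $(\gamma^\ell,P^\ell)$ in place of $(\gamma,P)$. If $\beta$ is an irrational fraction of a full turn, it can be made to diverge for every $\ell$.

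\begin{remark}
Condition $(G)$ does not change when the update is multiplied by a positive continuous function of the state. So no such reweighting or normalization removes the divergence. More generally, Theorem~\ref{thm:main} does not require the update direction to be the feature vector. Subject to $(F1)$ and $(F2)$, the only directions that give stability under all exploring processes are positive multiples of $Q^{-1}(\phi-\gamma P\phi)$ on $S_0$. Up to weights and a fixed preconditioner, this is the residual gradient algorithm of Baird \cite{Baird}.
\end{remark}

\subsection{A note on the assumptions}\label{sec:note}
Theorem~\ref{thm:main}(b) concerns a sampler that can choose its states, as in replay or planning. It does not conflict with the on-policy theorem of \cite{TVR}, where $y_{n+1}=y_n'$. We have not treated reducible sets $\mathcal{A}$.

Assumption $(F1)$ allows features with small supports and with kinks, and it allows $S$ to have several components, such as one for each action. Its requirement on $\phi$ is met by cubic splines on an interval and by bilinear interpolation on a rectangle. It is also met by piecewise affine features that include a constant and have a Jacobian of rank at least three on each piece.

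Some such assumption is needed. For tabular TD on a finite state space, the solutions of (\ref{eq:di}) do not increase the maximum norm, whatever $P$ may be. Here $k(s,s')=-\gamma P(s,s')$ for $s\ne s'$, so (\ref{eq:cycle}) fails for every irreducible chain that is not reversible.

\textbf{Four cannot be replaced by three.} Let $d=3$ and $S=[-\eta,\eta]$, with $\eta>0$ small. Put $q(s):=\sqrt{1+3s^2+s^4}$ and
\[
\phi(s):=\left(1+s^2,\ sq(s),\ -s^2\right)^T,\qquad\psi(s):=\left(1,\ s,\ 1+s^2-q(s)\right)^T.
\]
Both maps are analytic and span $\R^3$ on every interval. Assumption $(F2)$ holds, as in Observation~\ref{obs:F}(b). Condition $(G)$ would give $(Q\phi(s))_2=s\,(Q\phi(s))_1$ for all $s$. Since $q$ is not a rational function, comparing coefficients shows that the first two rows of $Q$ vanish. So $(G)$ fails. We show that all solutions of (\ref{eq:di}) are nevertheless bounded.

Write $x=(x_1,x_2,x_3)$, and let $F(x):=x_3^3+3x_3(x_1^2+x_2^2)+x_1^3$. Expanding both sides gives
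\begin{equation}\label{eq:cubic}
\phi(s)^T\nabla F(x)=3\,(\psi(s)^Tx)\,\left(x_1-sx_2+(1+s^2+q(s))x_3\right).
\end{equation}
Let $p(s)$ solve the linear equation $p'=-\kappa\psi$ with $p(0)=(0,1,0)^T$, where $\kappa:=p^T\phi'/\psi^T\phi$. Then $p(s)^T\phi(s)=0$ and $\kappa=1+O(\eta)$ on $S$. Define
\[
V(x):=\max\left\{\tfrac1{10}|F(x)|^{1/3},\ |x_1|,\ \max_{\sigma\in S}|p(\sigma)^Tx|\right\}.
\]
This function is even and positively homogeneous. On $\{V\le1\}$ we have $|x_1|,|x_2|\le1$ and $|x_3|\le11$. It is enough to show that $V$ does not increase along solutions. The directional derivative of a maximum is the largest derivative among the terms attaining it. So we fix $x$ with $V(x)=1$, and check that each such term has a non-positive derivative in every direction $A(s)x$.
\begin{itemize}
\item Let $|F(x)|=1000$. Then $|x_3|\ge9$, and both $F(x)$ and the last factor in (\ref{eq:cubic}) have the sign of $x_3$. Hence $F(x)\,\nabla F(x)^TA(s)x\le0$.
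\item Let $|x_1|=1$. Then $\psi(s)^Tx=x_1+O(\eta)$, so the first component of $A(s)x$ has the sign of $-x_1$.
\item Let $|p(\sigma)^Tx|=1$. By symmetry we may take $p(\sigma)^Tx=1$. Then $x_2=1+O(\eta)$, so $s\mapsto\psi(s)^Tx$ is increasing. The function $s\mapsto p(s)^Tx$ has derivative $-\kappa\psi(s)^Tx$ and is largest at $\sigma$. Hence $(s-\sigma)\,\psi(s)^Tx\ge0$ on $S$. The function $s\mapsto p(\sigma)^T\phi(s)$ vanishes at $\sigma$ and has derivative $1+O(\eta)$, so it has the sign of $s-\sigma$. Therefore $p(\sigma)^TA(s)x\le0$.
\end{itemize}
So Theorem~\ref{thm:di} is false when four is replaced by three in $(F1)$, even for analytic maps on an interval.

\subsection{TD for forecasting with non-linear predictors}\label{sec:forecast}
In the forecasting problem of \cite{Sutton,RB}, a predictor $f(\theta,s)$ of a delayed outcome is trained by comparing successive predictions. Here the state $s$ records the day and the current observations. Let $P$ be the sub-stochastic transition operator that is killed when the outcome is revealed. Let $r(s)$ be the expected outcome revealed at the next step, counted as zero if none is. Assume that $f$ and $\nabla_\theta f$ are jointly continuous and that $P$ preserves continuity. The expected TD update at the sampled state $y_n$ gives the recursion
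\begin{equation}\label{eq:nonlinear}
\theta_{n+1}=\theta_n+a(n)\left[r(y_n)+(Pf(\theta_n,\cdot))(y_n)-f(\theta_n,y_n)\right]\nabla_\theta f(\theta_n,y_n).
\end{equation}
For deterministic dynamics this is the TD algorithm itself.

Consider the most favorable case, in which some $\theta^*$ forecasts perfectly, that is, $f(\theta^*,\cdot)=r+Pf(\theta^*,\cdot)$. Put $\phi:=\nabla_\theta f(\theta^*,\cdot)$ and $\psi:=\phi-P\phi$.

\begin{corollary}\label{cor:nonlinear}
Suppose that $(A1)(i)$, $(A3)$, $(F1)$ and $(F2)$ hold, and that $(G)$ fails. Then there is a neighborhood $U$ of $\theta^*$ such that, from every $\theta_0\in U\setminus\{\theta^*\}$, some sequence of states drives (\ref{eq:nonlinear}) out of $U$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:di}, $\rho:=\rho(\mathcal{A})>0$. Let $N$ be an extremal norm. Since $S$ is compact, the drift of (\ref{eq:nonlinear}) at $(\theta,s)$ is $A(s)(\theta-\theta^*)+o(\nm{\theta-\theta^*})$, uniformly in $s$. Let $U$ be a bounded neighborhood of $\theta^*$ on which the remainder has $N$-norm at most $\frac\rho2N(\theta-\theta^*)$. While $\theta_n\in U$, choose $y_n$ by applying Lemma~\ref{lem:bar}(b) to $\theta_n-\theta^*$. Then
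\[
N(\theta_{n+1}-\theta^*)\ge\left(1+\tfrac{\rho}{2}a(n)\right)N(\theta_n-\theta^*).
\]
Since $\sum_na(n)=\infty$, the iterates leave $U$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{Proc. 12th International Conference on Machine Learning}, pages 30--37, 1995.

\bibitem{Barabanov} N.~E. Barabanov. Absolute characteristic exponent of a class of linear nonstationary systems of differential equations. \emph{Siberian Math. J.}, 29:521--530, 1988.

\bibitem{Barnard} E.~Barnard. Temporal-difference methods and Markov models. \emph{IEEE Trans. Systems, Man, and Cybernetics}, 23:357--365, 1993.

\bibitem{BorkarM} V.~S. Borkar. Stochastic approximation with `controlled Markov' noise. \emph{Systems \& Control Letters}, 55:139--145, 2006.

\bibitem{BCDKM} V.~Borkar, S.~Chen, A.~Devraj, I.~Kontoyiannis, and S.~Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. \emph{Ann. Appl. Probab.}, 35, 2025.

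\bibitem{BM} V.~S. Borkar and S.~P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.}, 38:447--469, 2000.

\bibitem{DM} W.~P. Dayawansa and C.~F. Martin. A converse Lyapunov theorem for a class of dynamical systems which undergo switching. \emph{IEEE Trans. Automat. Control}, 44:751--760, 1999.

\bibitem{GB} D.~Ghosh and M.~G. Bellemare. Representations for stable off-policy reinforcement learning. In \emph{Proc. 37th International Conference on Machine Learning}, 2020. arXiv:2007.05520.

\bibitem{IMN} S.~Ivanov, D.~Mamaev, and A.~Nordskova. Local Blaschke--Kakutani ellipsoid characterization and Banach's isometric subspaces problem. arXiv:2311.12231, 2023.

\bibitem{Kakutani} S.~Kakutani. Some characterizations of Euclidean space. \emph{Japan. J. Math.}, 16:93--97, 1939.

\bibitem{Kato} T.~Kato. On the adiabatic theorem of quantum mechanics. \emph{J. Phys. Soc. Japan}, 5:435--439, 1950.

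\bibitem{Kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{LL} D.~Lee and H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.

\bibitem{LCZ} S.~D. Liu, S.~Chen, and S.~Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. \emph{J. Mach. Learn. Res.}, 26, 2025.

\bibitem{Ollivier} Y.~Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

\bibitem{RB} A.~Ramaswamy and S.~Bhatnagar. Stability of stochastic approximations with `controlled Markov' noise and temporal difference learning. \emph{IEEE Trans. Automat. Control}, 64:2614--2620, 2019.

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

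\bibitem{Simon} B.~Simon. Holonomy, the quantum adiabatic theorem, and Berry's phase. \emph{Phys. Rev. Lett.}, 51:2167--2170, 1983.

\bibitem{Sutton} R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3:9--44, 1988.

\bibitem{TVR} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 42:674--690, 1997.

\bibitem{Wirth} F.~Wirth. The generalized spectral radius and extremal norms. \emph{Linear Algebra Appl.}, 342:17--40, 2002.
\end{thebibliography}

\end{document}
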